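# Exact Convex Relaxation for Dynamic Distributed Control of Generic Systems with Low-Rank Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks what is computed by the semidefinite programming (SDP) relaxations that Fazelnia, Madani, Kalbat and Lavaei proposed for infinite-horizon optimal distributed control. We consider discrete-time systems with no gain penalty, no measurement noise and a disturbance of rank $k$, where $k=1$ corresponds to a known initial state. The relaxations then return the centralized cost. We show that this value can be the true distributed optimum once the local controllers are allowed to be dynamic. For every stabilizable system, we give necessary and sufficient rank conditions for the responses of stabilizing distributed controllers to be dense among all stable responses. For systems with $n>k$ states, independent sensors and at most $n$ actuators, the relaxations are exact for almost all data if and only if every actuator reads at least $k$ sensors, some actuator reads more, and no two read the same set of exactly $k$. The optimum is then generically attained by a finite-order controller. For $k=1$, one link added to a fully decentralized structure is therefore generically enough. We also solve a two-state example whose optimal cost is $4$ with the link and $2e-1$ without it.

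## I. INTRODUCTION

In a distributed control system, each actuator acts on a subset of the measurements. This restriction makes optimal design difficult. Linear policies can be suboptimal [1], and static stabilization is NP-hard with bounds on the gains [2] and, for output feedback, without them [3], [4]. For dynamic linear controllers, the main tractable class is described by quadratic invariance [5], with extensions in [6], [7]. Quadratic invariance is also necessary for the set of closed-loop maps to be convex, under invertibility assumptions that require at least as many disturbances as measurements [8]. The case of fewer disturbances is left open in [8].

Another line of research imitates a centralized controller. For continuous-time systems, [9] approximates centralized trajectories with a tunable observer-based decentralized controller. The paper [10] looks for a static distributed gain that matches the centralized trajectory from a given initial state. Truncated centralized gains become near-optimal as the communication range grows [11], and for special parameters the centralized gain is itself decentralized [12].

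Fazelnia, Madani, Kalbat and Lavaei [13] developed SDP relaxations of the static optimal distributed control (ODC) problem, including a deterministic version with one known initial state. They remark that design becomes easier when the local controllers have enough interactions, and they leave dynamic controllers for future work. This suggests a question: *is there a distributed control problem that these relaxations solve exactly, and how many interactions does it need?*

We answer this question for problems without gain penalty or measurement noise. Let $k$ be the rank of the disturbance.

- Theorem 2 determines, for every stabilizable system and every structure, whether stabilizing dynamic distributed controllers can approximate all stable responses. When they can, the relaxations of [13] are exact for the dynamic problem (Corollary 1).
- Theorem 3 identifies the structures for which exactness is generic, assuming $n>k$ states, independent sensors and at most $n$ actuators. The threshold is $k$ sensors per actuator plus one more in the whole network, provided that no set of exactly $k$ sensors is used twice.
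- Corollary 2 treats sparse plants. In a strongly connected network with one actuator and one sensor per state, any single link suffices for almost every initial state.
- Theorem 4 shows what can happen without the link: the optimal cost can be transcendental and unattained.

To our knowledge, no such characterization was available. The structures involved need not be quadratically invariant, and the couplings need not be weak. In contrast to the approximations in [9]–[11], the centralized cost is generically attained exactly.

The mechanism is as follows. A controller with $k+1$ sensors can form a signal that vanishes along the desired response. Feeding this signal back moves the closed-loop poles and leaves the response unchanged. This use of a residual is familiar from centralized control [14]. We combine it with the fixed-mode theorem of Wang and Davison [15]. The main work is to show that the obstruction at a typical frequency has complex codimension two, so that a generic response avoids it at all frequencies. Our first rank condition is an analogue of the Anderson–Clements test [16], and the geometry is related to Lovász's study of generic hyperplane sections of subspaces [17].

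Section II formulates the problem and reduces implementability to linear algebra. Section III proves the rank characterization. Section IV treats generic systems and networks, Section V solves the example, and Section VI concludes.

### A. Notations

A sequence $x[\tau]$ is identified with $\sum_\tau x[\tau]\lambda^\tau$. The open and closed unit disks are $\mathbb D$ and $\overline{\mathbb D}$. A matrix function is *stable* if it is real rational with no pole in $\overline{\mathbb D}$, and $\|\cdot\|_2$ is its $H_2$ norm. The vectors $e_i$ form the standard basis. We write $[m]=\{1,\dots,m\}$ and $S^c=[m]\setminus S$. "Almost every" refers to Lebesgue measure. Dimensions of constructible sets are complex dimensions, and we use the standard facts on images and fiber dimensions of such sets [18].

## II. PRELIMINARIES

### A. Problem Formulation

Consider the system
$$x[\tau+1]=Ax[\tau]+Bu[\tau],\qquad y[\tau]=Cx[\tau],$$
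with $n$ states and $m$ inputs, where $(A,B)$ is stabilizable. A *structure* assigns to each station $i\in[m]$ a nonempty set $\mathcal N_i$ of $d_i$ rows of $C$. These rows form the matrix $C_i$.

A *distributed controller* consists of $m$ finite-dimensional causal linear time-invariant systems with zero initial states. The $i$-th system maps $y_i=C_ix$ to the scalar input $u_i$. The controller is *stabilizing* if the state matrix of the entire closed loop is Schur. Each station has its own realization, which is more restrictive than sparsity of a transfer matrix [19].

Fix $Q\succ0$, $R\succ0$ and $E\in\mathbb R^{n\times k}$ of rank $k\ge1$.

**Dynamic ODC Problem:** Minimize, over all stabilizing distributed controllers, the cost $J$ obtained by summing
$$\sum_{\tau=0}^\infty \big(x[\tau]^TQx[\tau]+u[\tau]^TRu[\tau]\big)$$
over the $k$ initial states given by the columns of $E$.

For $E=c\in\mathbb R^n$, this is the deterministic cost of [13] with gain penalty $\alpha=0$. In general, it is the stochastic cost of [13] with disturbance covariance $\Sigma_d=EE^T$, measurement noise covariance $\Sigma_v=0$ and $\alpha=0$.

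Denote the infimum by $J_{\rm dyn}$. Let $P_c$ and $F_c$ be the Riccati solution and the optimal centralized state-feedback gain. The centralized cost is $J_{\rm cen}=\operatorname{trace}\{E^TP_cE\}\le J_{\rm dyn}$.

### B. SDP Relaxations

Let $\alpha=0$ and $\Sigma_v=0$. After Schur complements, the four infinite-horizon relaxations of [13] minimize $\operatorname{trace}\{E^TPE\}$ subject to $G\succ0$, $P\succeq G^{-1}$,
$$G\succeq GQG+L^TRL+(AG+BL)^TG^{-1}(AG+BL)+\mu\Delta, \tag{1}$$
and a convex substitute for $L=KCG$. Here $K$ is a structured static gain and $\mu\geq 0$ is a fixed parameter. The substitutes are of two kinds.

- In problems (48) and (58) of [13], $\Delta=0$. Each product $K_{ij}(CG)_{jl}$ is replaced by its own off-diagonal entry of a matrix $\mathbf W\succeq0$. The first column of $\mathbf W$ lists $1$ and the factors of these products, and the remaining diagonal entries are free.
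- In problems (49) and (60) of [13], a matrix $W_{33}$ with the sparsity pattern of $KK^T$ must satisfy
$$\begin{bmatrix}\Delta&(L-KCG)^T\\ L-KCG&W_{33}-KK^T\end{bmatrix}\succeq0 .$$

**Proposition 1.** *If $\alpha=0$ and $\Sigma_v=0$, all four relaxations have the same infimum $J_{\rm sdp}$, and $J_{\rm sdp}=J_{\rm cen}$.*

*Proof.* Since $\Delta\succeq 0$, multiplying (1) by $G^{-1}$ on both sides shows that $LG^{-1}$ is a stabilizing gain of cost at most $\operatorname{trace}\{E^TPE\}$. Hence, each infimum is at least $J_{\rm cen}$.

Conversely, take $P=(1+\varepsilon)P_c$ with $\varepsilon>0$, and set $G=P^{-1}$, $L=F_cG$ and $K=0$. Then (1) holds strictly for $\Delta=0$. In the first kind of relaxation, choose the off-diagonal entries to produce $L$, which is possible because every $\mathcal N_i$ is nonempty. Then make the free diagonal entries large. In the second kind, take $W_{33}=tI$ and $\Delta=L^TL/t$ with $t$ large. Finally, let $\varepsilon\to0$. ∎

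We call the relaxations *exact for the dynamic problem* if $J_{\rm sdp}=J_{\rm dyn}$.

### C. Responses and Local Controllers

**Definition 1.** A *response* is a pair $(X,U)$ of stable matrices satisfying $(I-\lambda A)X-\lambda BU=E$. It is *implementable* if some stabilizing distributed controller generates its columns from the columns of $E$. The structure is *lossless* if the implementable responses are dense among all responses, in the supremum norm on $\overline{\mathbb D}$.

Completion of squares gives
$$J(X,U)=J_{\rm cen}+\big\|(R+B^TP_cB)^{1/2}(U-F_cX)\big\|_2^2. \tag{2}$$

Fix $F_0$ such that $A_0=A+BF_0$ is Schur. Responses correspond bijectively to stable $m\times k$ matrices $\Theta=U-F_0X$ through
$$X=(I-\lambda A_0)^{-1}[\lambda B\ \ E]\,T(\Theta),\qquad T(\Theta)=\begin{bmatrix}\Theta\\ I_k\end{bmatrix}. \tag{3}$$
The signals available at station $i$ are
$$Z_i=\begin{bmatrix}C_iX\\ e_i^TU\end{bmatrix}=M_iT(\Theta),\qquad M_i(\lambda)=\begin{bmatrix}C_i\\ e_i^TF_0\end{bmatrix}(I-\lambda A_0)^{-1}[\lambda B\ \ E]+\begin{bmatrix}0&0\\ e_i^T&0\end{bmatrix}.$$
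Let $\mathcal L_i(\lambda)\subseteq\mathbb C^{1\times(m+k)}$ be the row space of $M_i(\lambda)$.

A local controller with state matrix $A_i$ obeys a polynomial equation $a_iu_i=b_iy_i$, where $a_i=\det(I-\lambda A_i)$. Every real polynomial pair with $a_i(0)=1$ arises in this way, through the observer canonical form. Put $g_i=[-b_i\ \ a_i]$. Schur complements show that the closed-loop matrix $A_{\rm cl}$ satisfies $\det(I-\lambda A_{\rm cl})=\chi[g]$, where
$$\chi[g]=\det\begin{bmatrix}I-\lambda A&-\lambda B\\ (-b_iC_i)_{i}&\operatorname{diag}\{a_i\}\end{bmatrix}=\det(I-\lambda A_0)\,\det\left(g_iM_i\begin{bmatrix}I_m\\0\end{bmatrix}\right)_{i}. \tag{4}$$
Here $(\cdot)_i$ stacks the rows for $i\in[m]$. The second equality follows by substituting $u=F_0x+v$. The controller is stabilizing exactly when $\chi[g]$ has no zero in $\overline{\mathbb D}$.

### D. Connection Between Implementability and Linear Algebra

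**Definition 2.** Given subspaces $\mathcal L_1,\dots,\mathcal L_m$ of $\mathbb C^{1\times(m+k)}$ and $\Theta\in\mathbb C^{m\times k}$, put
$$\mathcal L_S=\sum_{i\in S}\mathcal L_i,\qquad \mathcal L_S^\Theta=\{\ell\in\mathcal L_S:\ \ell\,T(\Theta)=0\}.$$
The matrix $\Theta$ is *regular* if $\mathcal L_iT(\Theta)=\mathbb C^{1\times k}$ for every $i$. It is *admissible* if there are linearly independent vectors $\ell_i\in\mathcal L_i^\Theta$, $i\in[m]$. It is *good* if it is both. The words "at $\lambda$" refer to the subspaces $\mathcal L_i(\lambda)$.

We use the following discrete-time form of the theorem of [15]. A strictly proper plant with $m$ input-output channels can be stabilized by local dynamic compensators if and only if it has no *fixed mode* of modulus at least one. A fixed mode is a number that is a closed-loop eigenvalue for all real constant local gains.

**Theorem 1.** *If a response is implementable, then $\Theta(\lambda)$ is admissible at every $\lambda\in\overline{\mathbb D}$. Conversely, if every $C_iE$ has rank $k$ and $\Theta(\lambda)$ is good at every $\lambda\in\overline{\mathbb D}$, then the response is implementable.*

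*Proof.* Suppose that $g_iZ_i=0$ for all $i$. Then $\ell_i=g_iM_i$ annihilates $T(\Theta)$, so it is determined linearly by its first $m$ entries. By (4), the vectors $\ell_i(\lambda)$ are independent at $\lambda\in\overline{\mathbb D}$ exactly when $\chi[g](\lambda)\neq0$. This proves the first statement.

For the converse, regularity means that $Z_i$ has rank $k$ on $\overline{\mathbb D}$. The Smith form gives a real polynomial matrix $V_i$ with $d_i+1-k$ rows, of full row rank at every point, such that $V_iZ_i=0$. Its rows span the left kernel of $Z_i(\lambda)$ for each $\lambda\in\overline{\mathbb D}$.

Since $C_iX(0)=C_iE$ has rank $k$, the last column of $V_i(0)$ is nonzero. After constant row operations, $V_i$ consists of a row $g_i$ and a possibly empty block $H_i$, where the last entry of $g_i(0)$ is $1$ and the last column of $H_i(0)$ is zero.

Let station $i$ store finitely many past values of $z_i=(y_i,u_i)$. It generates $u_i$ and a residual $\xi_i$ by
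$$g_iz_i=\eta_i,\qquad \xi_i=H_iz_i, \tag{5}$$
where $\eta_i$ is a new input. If $H_i$ is empty, set $\xi_i=0$. This defines a strictly proper plant from $\eta$ to $\xi$. Constant feedback $\eta_i=t_i\xi_i$ gives the determinant (4) with rows $g_i-t_iH_i$.

Fix $\lambda\in\overline{\mathbb D}$. The number $\chi[(s_ig_i-t_iH_i)_i](\lambda)$ is linear in each pair $(s_i,t_i)$, and by admissibility it is not identically zero. By homogeneity, it remains a nonzero polynomial when every $s_i$ equals $1$. It is therefore nonzero for some real $t$. Thus, the plant (5) has no fixed mode of modulus at least one, and local compensators from $\xi_i$ to $\eta_i$ stabilize it.

Together with (5), these compensators form a stabilizing distributed controller. The signals $z_i=Z_i$, $\xi_i=0$ and $\eta_i=0$ satisfy all closed-loop equations, so they are its response. ∎

## III. LOSSLESS CONTROL STRUCTURES

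### A. Rank Conditions

For nonempty $S\subseteq[m]$, let $C_S$ stack the matrices $C_i$ with $i\in S$, and let $B_{S^c}$ consist of the columns of $B$ outside $S$. Define
$$\rho_\lambda(S)=\operatorname{rank}\begin{bmatrix}I-\lambda A&\lambda B_{S^c}&E\\ C_S&0&0\end{bmatrix}-n,\qquad \Pi_S(\lambda)=\lambda C_S(I-\lambda A)^{-1}B_{S^c}.$$
The number $\rho(S)=\max_\lambda\rho_\lambda(S)$ is the normal rank of the transfer matrix from the disturbance and the other stations' inputs to the sensors of $S$.

**Definition 3.** A nonempty set $S$ is *tight* if $\rho(S)=k$. It is *isolated* if $\Pi_S\equiv0$.

The two conditions of interest are:

- **(C1)** $\rho_\lambda(S)\ge k$ for every nonempty $S$ and every $\lambda\in\overline{\mathbb D}$.
- **(C2)** Whenever a tight set is the disjoint union of two or more tight sets, each of these parts is isolated.

Suppose that $I-\lambda A_0$ is invertible. The solutions $(x,u,w)$ of $(I-\lambda A)x=\lambda Bu+Ew$ are then parameterized by $(u-F_0x,w)\in\mathbb C^{m+k}$. Those annihilated by $\mathcal L_S(\lambda)$ are the ones with $u_S=0$ and $C_Sx=0$. Counting dimensions gives
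$$\dim\mathcal L_S(\lambda)=|S|+\rho_\lambda(S). \tag{6}$$

Call $\lambda$ *ordinary* if $I-\lambda A$ and $I-\lambda A_0$ are invertible and all the ranks $\rho_\lambda(S)$ and $\operatorname{rank}\Pi_S(\lambda)$ take their maximal values. All but finitely many points are ordinary.

Let $\mathcal W$ be the $k$-dimensional space of rows whose first $m$ entries vanish. At an ordinary point, the restriction of $\mathcal L_S(\lambda)$ to the solutions with $w=0$ has dimension $|S|+\operatorname{rank}\Pi_S(\lambda)$. The kernel of this restriction is $\mathcal L_S(\lambda)\cap\mathcal W$. Hence, for tight $S$ and ordinary $\lambda$,
$$S\text{ is isolated}\iff\mathcal W\subseteq\mathcal L_S(\lambda). \tag{7}$$

### B. Dimension of the Obstruction

**Lemma 1.** *Let $\mathcal L_1,\dots,\mathcal L_m$ be subspaces such that $f(S)=\dim\mathcal L_S-|S|-k\ge0$ for every nonempty $S$. Within this lemma, call $S$ tight if $f(S)=0$.*

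*i) The matrices $\Theta$ that are not regular form a set of codimension at least two.*

*ii) Those that are not good form a set of codimension at least one.*

*iii) Suppose that, whenever a tight set is partitioned into two or more tight sets $S_j$, every $\mathcal L_{S_j}$ contains $\mathcal W$. Then the codimension in ii) is at least two.*

*Proof.* If $\Theta$ is not regular, the range of $T(\Theta)$ contains a line annihilated by some $\mathcal L_i$. Since $\dim\mathcal L_i\ge k+1$, these lines form a family of dimension at most $m-2$. Each line that can occur imposes $m$ independent conditions on $\Theta$. This proves i).

For regular $\Theta$, we have $\dim\mathcal L_S^\Theta=|S|+f(S)$. Therefore
$$\mathcal I=\{(\Theta,\ell_1,\dots,\ell_m):\ \Theta\text{ regular},\ 0\ne\ell_i\in\mathcal L_i^\Theta\}$$
is an open subset of a vector bundle, with nonempty fibers. Its dimension is $N=\sum_i\dim\mathcal L_i$, and its fibers have dimension $N-mk$.

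For $|S|\ge2$, let $\mathcal C_S\subseteq\mathcal I$ be the set on which $(\ell_i)_{i\in S}$ is minimally dependent. We claim that
$$\mathcal C_S\text{ is empty or irreducible, and }\dim\mathcal C_S\le N-1-f(S). \tag{8}$$
Indeed, the points of $\mathcal C_S$ are exactly those produced by the following choices.

1. Choose $p_i\in\mathcal L_i$, $i\in S$, with $\sum_ip_i=0$, such that their first $m$ entries form a matrix of rank $|S|-1$. This is an open subset of a linear space of dimension $\sum_{i\in S}\dim\mathcal L_i-\dim\mathcal L_S$.
2. Put $\ell_i=t_ip_i$ with nonzero scalars $t_i$, one of which is fixed to $1$. This adds $|S|-1$ dimensions.
3. Choose a regular $\Theta$ with $p_iT(\Theta)=0$ for all $i\in S$. This is an open subset of an affine space of dimension $k(m-|S|+1)$.
4. Choose the remaining $\ell_i$. This adds $\sum_{i\notin S}(\dim\mathcal L_i-k)$ dimensions.

Each stage is an open subset of an affine bundle over the preceding one. The dimensions add up to $N-1-f(S)$, which proves (8).

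The inadmissible matrices form a closed subset of the regular ones, and the entire fiber above each of them lies in $\bigcup_S\mathcal C_S$. By (8), this subset has dimension at most $mk-1$. This proves ii).

To prove iii), suppose that this subset has an irreducible component $\mathcal D$ of dimension $mk-1$. The part of $\mathcal I$ above $\mathcal D$ is closed and irreducible, and has dimension $N-1$. By (8), it equals the closure of $\mathcal C_S$ for some tight $S$. In particular,
$$\mathcal C_S\text{ is nonempty and has no point above a good matrix.} \tag{9}$$

We first show that every $i\in S$ belongs to a tight proper subset of $S$. This is clear if $\{i\}$ is tight, so assume that it is not. By ii), (8) and the theorem on fiber dimensions, there is a good $\Theta$ above which every $\mathcal C_{S'}$ with $f(S')\ge1$ has a fiber of dimension at most $N-mk-2$.

For this $\Theta$, generic vectors $\ell_j$, $j\in S\setminus\{i\}$, are independent. They span a hyperplane of the $|S|$-dimensional space $\mathcal L_S^\Theta$. Since $\dim\mathcal L_i^\Theta\ge2$, this hyperplane meets $\mathcal L_i^\Theta$ in a nonzero subspace of codimension at most one. The points of the fiber with $\ell_i$ in this hyperplane thus form a set of dimension at least $N-mk-1$. Each of them lies in some $\mathcal C_{S'}$ with $i\in S'\subseteq S$. One such $S'$ must be tight, and $S'\ne S$ by (9).

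Next, suppose that two tight sets $S'$ and $S''$ intersect. We have $\mathcal L_{S'\cap S''}\subseteq\mathcal L_{S'}\cap\mathcal L_{S''}$, so the dimension formula for subspaces gives $f(S'\cup S'')+f(S'\cap S'')\le0$. Hence, their union and intersection are tight, and
$$\mathcal L_{S'}\cap\mathcal L_{S''}=\mathcal L_{S'\cap S''}. \tag{10}$$
The maximal tight proper subsets of $S$ cover $S$. Consequently, either two of them intersect and have union $S$, or they partition $S$.

Now take any point $(\Theta,\ell)\in\mathcal C_S$. For every tight proper subset $S'$ of $S$, the vectors $(\ell_i)_{i\in S'}$ are independent and hence form a basis of $\mathcal L_{S'}^\Theta$.

In the first case, (10) shows that $(\ell_i)_{i\in S}$ spans a space of dimension $|S'|+|S''|-|S'\cap S''|=|S|$. This contradicts dependence.

In the second case, the hypothesis gives $\mathcal L_{S_j}=\mathcal L_{S_j}^\Theta\oplus\mathcal W$ for each part. Then $\mathcal L_S=\operatorname{span}(\ell_i)_{i\in S}+\mathcal W$ has dimension at most $|S|-1+k$. This contradicts $f(S)\ge0$. ∎

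### C. Characterization of Lossless Structures

**Theorem 2.** *Let $(A,B)$ be stabilizable and let $E$ have full column rank $k$. A structure is lossless if and only if (C1) and (C2) hold. In that case, there is a nonzero polynomial $p$ such that the response of every stabilizing centralized law $u=Fx$ with $p(F)\ne0$ is implementable.*

*Proof. Sufficiency.* Condition (C1) at $\lambda=0$ gives $\operatorname{rank}C_iE=k$. Let $\mathcal B$ be the set of pairs $(\lambda,\Theta)$ such that $\lambda$ is ordinary or belongs to $\overline{\mathbb D}$, and $\Theta$ is not good at $\lambda$. The permitted values of $\lambda$ form a cofinite set, so $\mathcal B$ is constructible.

By (6), (7) and Lemma 1, the fibers of $\mathcal B$ have dimension at most $mk-2$ at ordinary points. At the finitely many other points they have dimension at most $mk-1$. Therefore
$$\dim\mathcal B\le mk-1. \tag{11}$$

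Take any response $\Theta(\cdot)$ and a constant matrix $\Gamma$. If $\Theta(\lambda)+\Gamma$ fails to be good at some $\lambda\in\overline{\mathbb D}$, then $\Gamma$ lies in the image of $\mathcal B$ under the rational map $(\lambda,\Theta')\mapsto\Theta'-\Theta(\lambda)$. By (11), this image lies in a proper algebraic subset of $\mathbb C^{m\times k}$. Arbitrarily small real matrices $\Gamma$ avoid it. For these, Theorem 1 shows that $\Theta(\cdot)+\Gamma$ is implementable.

Now suppose that the response of a stabilizing gain $F$ is not good at some $\lambda\in\overline{\mathbb D}$. The pair $(\lambda,\Theta(\lambda))\in\mathcal B$ determines $X(\lambda)$ through (3). This matrix equals $(I-\lambda(A+BF))^{-1}E$, so it has rank $k$. The equation $(F-F_0)X(\lambda)=\Theta(\lambda)$ confines $F$ to an affine space of dimension $m(n-k)$. By (11), all such gains lie in a constructible set of dimension at most $mn-1$. This gives the polynomial $p$.

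*Necessity of (C1).* Suppose that $\rho_\lambda(S)<k$ for some $\lambda\in\overline{\mathbb D}$. If $\Theta$ is admissible at $\lambda$, then
$$\dim\mathcal L_ST(\Theta)\le\dim\mathcal L_S-|S|<\min\{k,\dim\mathcal L_S\}.$$
For a generic real constant $\Theta$, the left side equals $\min\{k,\dim\mathcal L_S\}$, and this persists under small perturbations. By Theorem 1, no response close to this constant is implementable.

*Necessity of (C2).* Assume (C1). Let a tight set $S$ be partitioned into tight sets $S_1,\dots,S_s$, where $s\ge2$ and $S_1$ is not isolated. Choose a small disk of nonreal ordinary points in $\mathbb D$, with center $\lambda_0$. Consider the linear map
$$\Psi:\ \bigoplus_{j=1}^s\mathcal L_{S_j}(\lambda)\to\mathcal L_S(\lambda)\oplus(\mathbb C^{1\times k})^{s-1},\qquad (q_j)\mapsto\Big(\sum_jq_j,\ q_2T(\Theta),\dots,q_sT(\Theta)\Big).$$
Both spaces have dimension $|S|+sk$. In bases chosen among the rows of the $M_i$, the determinant $\delta(\lambda,\Theta)$ of $\Psi$ is holomorphic in $\lambda$ and polynomial in $\Theta$.

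If $\Theta$ is good at $\lambda$, each space $\mathcal L_{S_j}^\Theta$ is spanned by the vectors $\ell_i$, $i\in S_j$, of Definition 2. These spaces are then independent, so $\delta(\lambda,\Theta)\ne0$.

On the other hand, (7) gives a vector $(v,w)$ with $w\ne0$ that is annihilated by $\mathcal L_{S_1}(\lambda_0)$. If $\Theta w=v$, then every element $(q,h_2,\dots,h_s)$ of the range of $\Psi$ satisfies $(qT(\Theta)-\sum_{j\geq2}h_j)w=0$. Hence $\delta(\lambda_0,\Theta)=0$. The zero set of $\delta(\lambda_0,\cdot)$ is thus a nonempty hypersurface. By Lemma 1 i), it contains a regular matrix $\Theta_0$.

By interpolation, choose a real polynomial $\Theta(\cdot)$ that equals $\Theta_0$ at $\lambda_0$ and is good at a second point of the small disk. The function $\delta(\lambda,\Theta(\lambda))$ has an isolated zero at $\lambda_0$. By Hurwitz's theorem, every sufficiently close response produces a zero near $\lambda_0$. At that point its value is regular but not good, and hence is not admissible. No such response is implementable. ∎

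### D. Exactness of the SDP Relaxations

To apply the last statement of Theorem 2 to the optimal gain, we need to know that this gain is generic.

**Lemma 2.** *Let $(A,B)$ be stabilizable, with $A$ invertible and $B$ of full column rank. If $p$ is a nonzero polynomial, then $p(F_c)\ne0$ for almost every pair $Q,R\succ0$.*

*Proof.* The gain $F_c$ is real analytic on the connected set of weights, so it suffices to show that its range has an interior point.

Fix weights $Q^0,R^0$ with Riccati solution $P^0$. Every symmetric pair $(P,R)$ near $(P^0,R^0)$ solves the Riccati equation for
$$Q=P-A^T(P^{-1}+BR^{-1}B^T)^{-1}A\succ0 .$$
The corresponding optimal gain is the unique solution of
$$RF+B^TP(A+BF)=0. \tag{12}$$
After perturbing $R^0$ with $P^0$ fixed, we may assume that the real eigenvalues of $(R^0)^{-1}B^TP^0B$ are distinct. Let $F^0$ be the gain. The matrix $A+BF^0=(I+B(R^0)^{-1}B^TP^0)^{-1}A$ is invertible.

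For $F$ near $F^0$, put $Y=-F(A+BF)^{-1}$. At $F^0$ we have $Y=(R^0)^{-1}B^TP^0$. Therefore $YB$ has a real eigenvector matrix $V$ that is continuous in $F$ and satisfies $V^TR^0V=I$ at $F^0$. Then $R=(VV^T)^{-1}$ is close to $R^0$, and $RYB$ is symmetric.

The linear map $P\mapsto B^TP$ sends the symmetric matrices onto the space of matrices $H$ with $HB$ symmetric. Hence $B^TP=RY$ has a symmetric solution close to $P^0$. This is (12), so every $F$ near $F^0$ is an optimal gain. ∎

**Corollary 1.** *Under (C1) and (C2), $J_{\rm dyn}=J_{\rm sdp}$ for all $Q,R\succ0$. If also $A$ is invertible and $B$ has full column rank, then for almost every $(Q,R)$ a finite-order stabilizing distributed controller attains this value.*

*Proof.* Combine Proposition 1, Theorem 2 and Lemma 2, noting that $J$ is continuous in the supremum norm. ∎

**Remark 1.** The proof of Theorem 1 is a recovery method. One computes the centralized response, forms the polynomial kernels $V_i$, and stabilizes the plant (5). If only one station has more than $k$ sensors, the last step is an ordinary single-input stabilization problem.

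## IV. GENERIC SYSTEMS AND NETWORKS

### A. The Number of Sensors per Station

We need a version of the known fact that generic nonsquare systems have no zeros [20].

**Lemma 3.** *Let $C'$ have full row rank. If $C'$ has $k$ rows, then for almost every $(A,b,E)$, with $b\in\mathbb R^n$, the first matrix below has rank $n+k$ at every $\lambda\in\mathbb C$. If $C'$ has $k+1$ rows, the same holds for the second matrix:*
$$\begin{bmatrix}I-\lambda A&\lambda b&E\\ C'&0&0\end{bmatrix},\qquad\begin{bmatrix}I-\lambda A&E\\ C'&0\end{bmatrix}.$$

*Proof.* At $\lambda=0$, the requirement is $\operatorname{rank}C'E=k$, which is generic. Let $\lambda\neq0$.

A nonzero left null vector of the first matrix has a nonzero first block. It imposes $n+k+1$ independent affine conditions on $(A,b,E)$, whereas $\lambda$ and the direction of the vector have only $n+k$ parameters.

A nonzero right null vector of the second matrix lies in the $(n-1)$-dimensional space $\ker C'\times\mathbb C^k$. It imposes $n$ independent conditions on $(A,E)$, whereas $\lambda$ and its direction have only $n-1$ parameters.

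In both cases, the exceptional data lie in a proper algebraic set. ∎

**Theorem 3.** *Let $k<n$ and $m\le n$. Fix $C$ of full row rank and a structure, and consider the following properties:*

- **(P1)** *$d_i\ge k$ for every $i$;*
- **(P2)** *$d_i\ge k+1$ for some $i$;*
- **(P3)** *no two stations read the same set of exactly $k$ sensors.*

*If all three hold, the structure is lossless for almost every $(A,B,E)$. Moreover, for almost every $(A,B,E,Q,R)$, a finite-order stabilizing distributed controller attains $J_{\rm sdp}$. If any of them fails, then $J_{\rm sdp}<J_{\rm dyn}<\infty$ on a nonempty open set of data $(A,B,E,Q,R)$.*

*Proof.* Assume the three properties. For almost every $(A,B,E)$, the pair $(A,B)$ is controllable, $A$ is invertible, and $B$ and $E$ have full column rank. Lemma 3 gives (C1): use the first matrix when $S\neq[m]$ and the second when $S=[m]$.

Suppose that a proper subset $S$ reads at least $k+1$ sensors. Let $C'$ consist of $k+1$ of them, and take $j\notin S$. Generically $C'[Be_j\ \ E]$ is invertible, so $\rho(S)\ge k+1$. By (P1) and (P3), the only possible tight sets are therefore $[m]$ and the singletons with $d_i=k$. By (P2), these singletons do not cover $[m]$. Thus (C2) holds, and Theorem 2 and Corollary 1 apply.

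For the converse, let $(X,U)$ be the optimal centralized response. On an open dense set of data, it has the following two properties.

- (a) If $d_i<k$, then $Z_i(0)$ has rank $d_i+1$.
- (b) If $d_i=k$, then $C_iE$ is invertible and $Z_i$ has rank $k$ on $\overline{\mathbb D}$.

To see this, first let $F$ be a free gain. When $d_i\le k$, appending $e_i^TF$ to $C_i$ generically preserves full row rank. Apply Lemma 3 with $A+BF$ in place of $A$. The stabilizing data $(A,B,E,F)$ violating (a) or (b) then form a semialgebraic null set, which lies in the zero set of a nonzero polynomial. Lemma 2 and the continuity of $F_c$ give the claim.

Suppose that (a) and (b) hold and that $J_{\rm dyn}=J_{\rm cen}$. By (2), there are implementable responses $(X^\nu,U^\nu)$ converging to $(X,U)$ in $H_2$, and hence locally uniformly in $\mathbb D$. Denote their controller rows by $g_i^\nu$. If one of (P1)–(P3) fails, one of the following cases occurs.

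*Case 1: some $d_i<k$.* The nonzero row $g_i^\nu(0)$ annihilates $Z_i^\nu(0)$. For large $\nu$, this contradicts (a).

*Case 2: stations $i\ne j$ read the same set of exactly $k$ sensors.* Suppose that $\det C_iX$ has a zero in $\mathbb D$. By Hurwitz's theorem and (b), for large $\nu$ the function $\det C_iX^\nu$ vanishes at a point of $\mathbb D$ where $Z_i^\nu$ and $Z_j^\nu$ have rank $k$. Their left kernels there are spanned by the same row $[q\ \ 0]$. Two rows of (4) are then dependent, which contradicts stability.

*Case 3: every $d_i=k$.* Let $\gamma_i$ be the row of signed maximal minors of $Z_i$, with last entry $\det C_iX$. It spans the left kernel of $Z_i$ wherever $Z_i$ has rank $k$. Also, $\chi[\gamma](0)=\prod_i\det C_iE\neq0$. Suppose that $\chi[\gamma]$ has a zero in $\mathbb D$. For large $\nu$, the corresponding function $\chi[\gamma^\nu]$ vanishes at a point of $\mathbb D$ where every $Z_i^\nu$ has rank $k$. There each $g_i^\nu$ is a multiple of $\gamma_i^\nu$. Hence $\chi[g^\nu]$ vanishes, which contradicts stability.

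It remains to produce the zeros assumed in Cases 2 and 3 on an open set. Choose coordinates with $C_i=[I_k\ \ 0]$. Let $A=2e_1e_{k+1}^T$, and let $E$ consist of the block $I_k$, the row $e_1^T$ and zero rows. Then $A$ is Schur and
$$\det C_i(I-\lambda A)^{-1}E=1+2\lambda .$$
Perturb $E$ slightly so that $C_jE$ is invertible whenever $d_j=k$.

Take any $B$ and $Q$, and let $R=tI$ with $t\to\infty$. Then $F_c\to0$, so $X\to(I-\lambda A)^{-1}E$ and $U\to0$ uniformly. In Case 3, the limit of $\chi[\gamma]$ is $\det(I-\lambda A)\prod_j\det C_j(I-\lambda A)^{-1}E$. By Hurwitz's theorem, the required zero exists for large $t$ and persists for nearby data.

In all three cases, we obtain a nonempty open set with $A$ Schur and $J_{\rm dyn}>J_{\rm cen}=J_{\rm sdp}$. On this set the zero controller is stabilizing, so $J_{\rm dyn}$ is finite. ∎

For $k=1$ and $m\geq2$, the fully decentralized structure $\mathcal N_i=\{i\}$ violates only (P2). Adding any one off-diagonal entry makes all three properties hold.

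### B. Sparse Networks

Theorem 3 concerns generic, and therefore dense, matrices. Theorem 2 also applies to a fixed sparse plant.

**Corollary 2.** *Let $n=m\ge2$, $B=C=I$ and $E=c$. Suppose that the directed graph of $A$ is strongly connected. Let each station $i$ read $x_i$, and let one station $p$ also read one state $x_q$ with $q\ne p$. Then, for almost every $c$, the equality $J_{\rm dyn}=J_{\rm sdp}$ holds for all $Q,R\succ0$.*

*Proof.* Strong connectivity means that $A_{S,S^c}\neq0$ for every nonempty proper $S$. Hence, almost every $c$ has no zero entry and satisfies $\operatorname{rank}[A_{S,S^c}\ \ c_S]\ge2$ for every proper $S$ with $|S|\ge2$.

We have $\rho_0(S)=1$. For $\lambda\ne0$, keeping only the sensors indexed by $S$ and eliminating the identity blocks gives
$$\rho_\lambda(S)\ge\operatorname{rank}[A_{S,S^c}\ \ c_S].$$
Thus (C1) holds, and no proper set with two or more elements is tight. Rows $p$ and $q$ of $[e_q\ \ c]$ form an invertible matrix, so $\{p\}$ is not tight either. Hence (C2) holds, and Corollary 1 applies. ∎

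## V. CASE STUDY: THE VALUE OF ONE LINK

Consider the deterministic problem with
$$A=\begin{bmatrix}0&0\\2&0\end{bmatrix},\qquad B=C=Q=R=I_2,\qquad c=\begin{bmatrix}1\\1\end{bmatrix}. \tag{13}$$
The optimal centralized law is $u_1=0$, $u_2=-x_1$. Its response is $X=(1,\,1+\lambda)^T$, $U=(0,\,-1)^T$, and $J_{\rm sdp}=J_{\rm cen}=4$.

This law sends $x_1$ to station 2. Suppose that only the opposite link is available, so that station 1 reads both states and station 2 reads only $x_2$. Take
$$(1+2\lambda)u_1=4\big((1+\lambda)x_1-x_2\big),\qquad(1+\lambda)u_2=-x_2 .$$
The centralized response satisfies both equations. Moreover, (4) gives
$$\chi=(1-2\lambda+4\lambda^2)(1+2\lambda)-8\lambda^3=1.$$
These two first-order controllers therefore give a deadbeat closed loop of cost exactly $4$. The input $u_1$ is identically zero along the response, so the link serves only to stabilize the loop. The next theorem gives the cost of removing it.

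**Theorem 4.** *For (13) with $\mathcal N_1=\{1\}$ and $\mathcal N_2=\{2\}$, one has $J_{\rm dyn}=2e-1$. No finite-order stabilizing controller attains this value.*

*Proof.* Put $\varphi=1+2\lambda X_1$ and $\psi=2X_2-\varphi$. The plant equations are $X_1=1+\lambda U_1$ and $X_2=\varphi+\lambda U_2$. Responses thus correspond to stable pairs with $\varphi=1+2\lambda+O(\lambda^2)$ and $\psi(0)=1$. Since $\|\varphi\|_2^2=5+4\|U_1\|_2^2$, the parallelogram law gives
$$J=\|\varphi\|_2^2+\tfrac12\|\psi\|_2^2-\tfrac32. \tag{14}$$

For a decentralized controller, $\chi=(a_1-\lambda b_1)(a_2-\lambda b_2)$. Its response is $X_1=s_1$, $X_2=s_2\varphi$, where $s_i=a_i/(a_i-\lambda b_i)$. Stabilizing controllers produce exactly the stable functions $s_i$ with $s_i(0)=1$. Hence, a response is implementable if and only if $\psi/\varphi$ is stable.

*An inequality for zero-free functions.* Let $h$ be stable and zero-free in $\mathbb D$, with $h(0)=1$. Write $\langle\cdot\rangle$ for the mean over the unit circle, and put $\omega=1+\cos\theta=|1+\lambda|^2/2$. The expansion of $\log h$ gives $\langle\omega\log|h|^2\rangle=h'(0)$. In particular, $\langle\omega\log\omega\rangle=1-\log2$. Jensen's inequality for the probability density $\omega$ yields
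$$\|h\|_2^2\ \ge\ \exp\big\langle\omega\log(|h|^2/\omega)\big\rangle=2e^{h'(0)-1}. \tag{15}$$
Equality requires $|h|^2/\omega$ to be constant, which forces $h=1+\lambda$.

*Lower bound.* Take an implementable response. Let $\zeta_j$ be the zeros of $\varphi$ in $\mathbb D$, with multiplicity. Write $|\zeta_j|=e^{-\sigma_j}$ and $\sigma=\sum_j\sigma_j$. The stable function
$$\beta(\lambda)=\prod_j\frac{1-\lambda/\zeta_j}{1-\bar\zeta_j\lambda}$$
satisfies $\beta(0)=1$ and has modulus $e^\sigma$ on the circle. Also, $|\beta'(0)|\le\sum_j2\sinh\sigma_j\le2\sinh\sigma$.

Both $\varphi/\beta$ and $\psi/\beta$ are stable and equal $1$ at the origin. Therefore $\|\psi\|_2^2\ge e^{2\sigma}\ge1+2\sigma$. Using (14), and applying (15) to $\varphi/\beta$, we obtain
$$J\ge\|\varphi\|_2^2+\sigma-1,\qquad\|\varphi\|_2^2\ge2e\cdot e^{-2(\sinh\sigma-\sigma)}.$$

- If $\sigma\ge1/2$, then $\|\varphi\|_2^2\ge5$ gives $J\ge9/2>2e-1$.
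- If $0<\sigma<1/2$, then $\sinh\sigma-\sigma\le\sigma^3/5\le\sigma/20$. Hence $\|\varphi\|_2^2\ge2e(1-\sigma/10)>2e-\sigma$, and $J>2e-1$.
- If $\sigma=0$, then (15) is strict because $\varphi'(0)=2$. Again $J>2e-1$.

*Upper bound.* The function
$$\varphi_*(\lambda)=(1+\lambda)\exp\frac{\lambda}{1+\lambda}=1+2\lambda+O(\lambda^2)$$
is bounded and zero-free in $\mathbb D$. Almost everywhere on the circle, $|\varphi_*|^2=e|1+\lambda|^2$, so $\|\varphi_*\|_2^2=2e$.

For $0<t<1$, the function $\varphi_*(t\lambda)e^{2(1-t)\lambda}$ is analytic and zero-free near $\overline{\mathbb D}$. It begins with $1+2\lambda$, and its squared norm is at most $2e\cdot e^{4(1-t)}$. Its Taylor polynomials of high degree have the same properties. Take such a polynomial as $\varphi$, and take $\psi=1$. This response is implementable. Letting $t\to1$ in (14) gives $J_{\rm dyn}\le2e-1$. ∎

**Remark 2.** By quantifier elimination, a finite optimal value of an SDP with real algebraic data is algebraic. Hence, no such SDP of any size has the optimal value of this decentralized problem.

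**Remark 3.** Functions of the form $\varphi_*$ are classical in coefficient problems for nonvanishing functions [21], and we do not claim (15) as new. A related zero-free constraint arises in $H_2$ design with stable controllers [22].

## VI. CONCLUSIONS

Without a gain penalty or measurement noise, the infinite-horizon relaxations of [13] return the centralized cost. We have characterized the structures whose dynamic controllers approximate every stable response, and for these structures the relaxations give the optimal distributed cost. For generic systems under the assumptions of Theorem 3, the communication that each station needs is set by the rank of the disturbance. With a known initial state, one link separates generic exactness from a gap on an open set of instances.

The controllers are internally stabilizing, so additional process or measurement noise of covariance $\varepsilon I$ raises the cost of each by $O(\varepsilon)$. We have not bounded the constant in this estimate, or the smallest order of an optimal controller. Both remain open.
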